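# A short proof of the factor 2 for four matroidal node-deletion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujito (1998) proved that a single local ratio algorithm approximates the weighted node-deletion problem within a factor of 2 whenever the required graph property induces a uniform matroid, the head-partition matroid of a directed graph, the cycle matroid, or the bicircular matroid. His proof bounds the weight of a minimal solution by a separate analysis of each matroid. We give a short, self-contained proof of the same theorem for the same algorithm. The uniform case is a double count. The other three cases follow from one argument: delete one edge from a witness circuit of each solution node, discard the edges that no longer lie on a circuit, and add up the degrees.

## 1. Introduction

Let $\pi$ be a graph property. In the *node-deletion problem* ND($\pi$) we are given a graph with nonnegative node weights, and we seek a lightest set of nodes whose removal leaves a graph with property $\pi$. Lewis and Yannakakis [13] proved that the problem is NP-hard for every nontrivial $\pi$ that is *hereditary*, that is, preserved under taking induced subgraphs. Two familiar instances are the vertex cover (VC) problem, where $\pi$ = "no edges", and the feedback vertex set (FVS) problem, where $\pi$ = "no cycles". In both, the edge sets satisfying $\pi$ are the independent sets of a matroid.

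### 1.1. Known results and their proofs

Factor 2 algorithms for weighted FVS were found by Bafna, Berman and Fujito [1] and by Becker and Geiger [4]. Chudak, Goemans, Hochbaum and Williamson [8] recast them as primal–dual algorithms. Under the Unique Games Conjecture no smaller constant is attainable in polynomial time for VC [12], and hence none for FVS.

Fujito [9] obtained the factor 2 for four kinds of matroids by one algorithm, based on the local ratio principle of Bar-Yehuda and Even [3]. This theorem, which closes Section 5 of [9], is our subject. Its difficulty lies in an upper bound on the weight of a minimal solution $X$ [9, Lemma 8]. The original proof reduces this bound to a count of the edges leaving $X$, and carries out the count once for each matroid:

- For the partition matroid, the heads outside $X$ are sorted into three classes.
- For the cycle matroid, the components of $G-X$ are divided into leaves and non-leaves.
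- For the bicircular matroid, they are further divided into cyclic and acyclic ones, and four ways of attaching a node of $X$ to them are examined.

The textbook proof of the cycle case [14, Chapter 6] also classifies the components of $G-X$.

Fujito later gave a primal–dual treatment with factor 2 for a class of sparse matroids [10]; we know that paper through the abstract of its conference version and the accounts in [5, 6]. More recent work provides polynomial-size linear programs with integrality gap at most 2 for FVS [5], and an iterative rounding algorithm based on an extreme point theorem [7]. These are different algorithms from the one in [9].

### 1.2. Our result and outline of the paper

We reprove Fujito's theorem (Theorem 4 below), including the bound on minimal solutions (Lemma 3). The proof needs no reduction to connected graphs, no classification of the components of $G-X$, and no description of the circuits. The partition, cycle and bicircular matroids enter only through one observation: every edge set of rank $t$ has at least $t$ nodes whose individual removal lowers its rank.

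Several ingredients are old. The algorithm, Theorem 1 and Lemma 2 are from [9], and the inductive form of the local ratio analysis is standard [2]. Witness cycles of a minimal solution, and degree counting in graphs of minimum degree two, are familiar from [1, 4, 8]. Closest to our argument is [9, Section 6.3], where one edge of each witness cycle is set aside while the edges leaving $X$ are counted.

The step we have not seen before is to delete these edges from the matroid and *recompute the weights*. In any matroid, this lowers the weight of every solution node by exactly one. Minimality is then no longer needed, and the degree sum formula finishes the proof.

Section 2 fixes notation, and Section 3 analyzes the algorithm. Section 4 states the bounds on solution weights and derives the theorem. The upper bound is proved in Section 5, and Section 6 comments on the scope of that proof.

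## 2. Notation and definitions

Graphs are finite and may have parallel edges and self-loops. Arcs of directed graphs are also called edges. For $G=(V,E)$ and $X\subseteq V$, let $\delta(X)$ be the set of edges with at least one end in $X$, so that $G-X$ has edge set $E-\delta(X)$. We omit the braces around single elements, and write $w(X)=\sum_{u\in X}w(u)$.

The property $\pi$ is always hereditary and holds for the empty graph. A set $X$ is a *solution* in $G$ if $G-X$ satisfies $\pi$. Supersets of solutions are solutions, so a solution $X$ is *minimal* iff $X-u$ is not a solution for any $u\in X$.

Let $M$ be a matroid on $E$ with rank function $r$. A *circuit* is a minimal dependent set. The *nullity* of $F\subseteq E$ is $\nu(F)=|F|-r(F)$, which is zero iff $F$ is independent. We use two elementary facts (see [11]).

**(M1)** The dual matroid has rank function $r^d(A)=\nu(E)-\nu(E-A)$. Like every rank function, it is subadditive.

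**(M2)** Deleting an edge $e$ from $F$ lowers the nullity by one, and so preserves the rank, if $e$ lies on a circuit contained in $F$. Otherwise it preserves the nullity.

## 3. The generic local ratio algorithm

A *weight scheme* assigns to every graph $G$ a nonnegative function $\bar w_G$ on its nodes, not identically zero when $G$ violates $\pi$. The algorithm of [9] is as follows. We assume that the input weights are positive, since nodes of weight zero can be deleted beforehand at no cost.

**LocalRatio$(G,w)$**

1. If $G$ satisfies $\pi$, return $\emptyset$.
2. Let $c=\min\{w(u)/\bar w_G(u):\bar w_G(u)>0\}$. Put $w'=w-c\,\bar w_G$ and $Z=\{u:w'(u)=0\}$.
3. Let $S'=\text{LocalRatio}(G-Z,w')$ and $S=S'\cup Z$.
4. For each $u\in Z$ in turn, remove $u$ from $S$ if $S-u$ is a solution in $G$. Return $S$.

By the choice of $c$ we have $w'\ge0$ and $Z\ne\emptyset$, so there are at most $|V|+1$ calls.

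**Theorem 1.** *Suppose that $\bar w_G(X)\le\rho\,\bar w_G(T)$ for every graph $G$, every minimal solution $X$ and every solution $T$ in $G$. Then LocalRatio returns a minimal solution $S$ with $w(S)\le\rho\,w(T)$ for every solution $T$.*

**Proof.** We use induction on $|V|$. The claim is clear if the algorithm stops in Step 1. Otherwise $S'$ is a minimal solution in $G-Z$, and so $S$ is a solution in $G$. No node of $S\cap Z$ can be dropped, by Step 4. No node $u\in S'$ can be dropped either, for then $S'-u$ would be a solution in $G-Z$. Thus $S$ is minimal.

Since $T-Z$ is a solution in $G-Z$ and $w'$ vanishes on $Z$,
$$w(S)=w'(S')+c\,\bar w_G(S)\le\rho\,w'(T-Z)+\rho c\,\bar w_G(T)=\rho\,w(T).\qquad\square$$

## 4. Matroidal properties

A property $\pi$ is *matroidal* if in every graph $G=(V,E)$ the edge sets of the subgraphs satisfying $\pi$ are the independent sets of a matroid on $E$, which is said to be *induced* by $\pi$. Isolated nodes are taken to be irrelevant, so $X$ is a solution iff $E-\delta(X)$ is independent. The *rank proportional* weight scheme, written without its subscript, is
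$$\bar w(u)=r^d(\delta(u))=\nu(E)-\nu(E-\delta(u)).$$

**Lemma 2.** *If $\pi$ is matroidal, every solution $T$ satisfies $\bar w(T)\ge\nu(E)$.*

**Proof.** By (M1), $\bar w(T)\ge r^d(\delta(T))=\nu(E)-\nu(E-\delta(T))=\nu(E)$. $\square$

In particular, $\bar w(V)>0$ when $G$ violates $\pi$, as a weight scheme requires. The upper bound concerns the following four matroids.

- *Uniform matroid:* $\pi$ = "there are at most $k$ edges", for an integer $k\ge0$.
- *Partition matroid on directed graphs:* $\pi$ = "no two arcs have the same head". Reversing the arcs gives the version for tails.
- *Cycle matroid:* $\pi$ = "there is no cycle".
- *Bicircular matroid:* $\pi$ = "no component has more than one cycle".

**Lemma 3.** *If $\pi$ induces one of these four matroids, every minimal solution $X$ satisfies $\bar w(X)\le2\nu(E)=2r^d(E)$.*

The proof is given in Section 5. The main theorem follows at once.

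**Theorem 4** (Fujito [9])**.** *If $\pi$ induces one of these four matroids, then LocalRatio with the rank proportional scheme finds, in polynomial time, a solution of ND($\pi$) of weight at most twice the optimum.*

**Proof.** By Lemmas 2 and 3, Theorem 1 applies with $\rho=2$. Each of the four properties can be tested in polynomial time, so ranks can be computed greedily. The rational weights keep polynomial length, because they never increase and each call multiplies their common denominator by at most $|E|$. $\square$

## 5. Proof of Lemma 3

Fix a minimal solution $X$ in $G=(V,E)$.

### 5.1. Uniform matroid

Every node has weight at most $\nu(E)$, so we may assume that $X$ contains two distinct nodes $a$ and $b$. Neither $X-a$ nor $X-b$ is a solution. Hence each of the sets $\delta(X-a)$ and $\delta(X-b)$ has fewer than $|E|-k=\nu(E)$ edges.

An edge meeting one node of $X$ lies in at least one of these two sets, and an edge meeting two nodes of $X$ lies in both. Therefore
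$$\bar w(X)\le\sum_{u\in X}|\delta(u)|\le|\delta(X-a)|+|\delta(X-b)|<2\nu(E).$$

### 5.2. Partition, cycle and bicircular matroids

Call a node $v$ *essential* for $F\subseteq E$ if $r(F-\delta(v))<r(F)$.

**Lemma 5.** *In each of these three matroids, every edge set $F$ has at least $r(F)$ essential nodes.*

**Proof.** Take an independent set $B\subseteq F$ of size $r(F)$. Let $U$ be the set of its heads in the partition case, and the set of all its ends otherwise. Then $|U|\ge|B|$: in the first case the heads are distinct, and in the others no component of $B$ has more edges than nodes.

Let $v\in U$ be the head, respectively an end, of $e\in B$. Adding $e$ to an independent subset of $F-\delta(v)$ keeps it independent. Indeed, in the partition case $e$ has a new head. In the other cases $e$ is a pendant edge or forms a component by itself, and $\{e\}$ is independent. So $v$ is essential. $\square$

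**Deleting edges.** Let $u\in X$. By minimality, $E-\delta(X-u)$ contains a circuit $C_u$, the *witness* of $u$. Since $X$ is a solution, $C_u$ contains an edge $e_u\in\delta(u)$. For every other node $v\in X$, the circuit $C_u$ avoids $\delta(v)$, and in particular it avoids $e_v$.

Delete from $E$ the edges $e_u$, $u\in X$, one at a time. Then delete all edges lying on no circuit of what remains, and call the resulting set $F$. Each $C_u$ is intact until $e_u$ is deleted. So by (M2), each of the first $|X|$ deletions lowers the nullity by one, and the later ones preserve it.

The same reasoning applies if we perform these deletions in $E-\delta(u)$, a set that lacks $e_u$ but contains $C_v$ for all $v\in X-u$. Thus
$$\nu(F)=\nu(E)-|X|,\qquad \nu(F-\delta(u))=\nu(E-\delta(u))-(|X|-1)\quad(u\in X).\tag{1}$$

**Counting degrees.** For $v\in V$, let $d(v)=|F\cap\delta(v)|$. Let $p(v)=1$ if $v$ is essential for $F$, and $p(v)=0$ otherwise. Subtracting the two equations in (1) gives, for $u\in X$,
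$$
\begin{aligned}
\bar w(u)&=1+\nu(F)-\nu(F-\delta(u))\\
&=1+d(u)-\bigl(r(F)-r(F-\delta(u))\bigr)\\
&\le1+d(u)-p(u)\;\le\;2+d(u)-2p(u).
\end{aligned}\tag{2}
$$

Every edge of $F$ lies on a circuit in $F$, so by (M2) deleting a single edge cannot lower the rank of $F$. Hence $d(v)\ge2p(v)$ for every $v\in V$. We may therefore sum (2) over $X$ and extend the sum of the terms $d(v)-2p(v)$ to all of $V$. Since $\sum_v d(v)\le2|F|$, and $\sum_v p(v)\ge r(F)$ by Lemma 5,
$$\bar w(X)\le2|X|+\sum_{v\in V}\bigl(d(v)-2p(v)\bigr)\le2|X|+2|F|-2r(F)=2\nu(E),$$
where the last equality is the first equation in (1). This proves Lemma 3. $\square$

## 6. Concluding remarks

Section 5.2 proves the bound of Lemma 3 for every matroid on $E$ that satisfies the conclusion of Lemma 5. An example is the column matroid of any $V\times E$ matrix over a field in which each column $e$ vanishes outside the ends of $e$. There, every row that is nonzero on $F$ gives an essential node, and at least $r(F)$ rows are nonzero on $F$.

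Uniform matroids need not satisfy this condition, which is why they were treated apart. For $k=1$, two disjoint edges have rank one and no essential node.

Some condition on the matroid is necessary. Chandrasekaran, Chekuri and Kulkarni [6] showed that for the matroidal property "no subgraph has more than twice as many edges as nodes", ND($\pi$) has no polynomial-time $o(\log|V|)$-approximation unless P = NP.
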